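\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\FNN}{\mathrm{FNN}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{ReLU neural networks with a subpolynomial second layer\\ and finite elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Piecewise linear functions, continuous or not, on a convex polytope mesh with $N$ cells are known to be weakly represented by two-hidden-layer ReLU networks with $N+1$ neurons in the second layer. We lower this number to $O(N^\eta)$ for every $\eta>0$ with a first layer of polynomial width, and to $N^{o(1)}$ with a first layer of quasi-polynomial width. The result covers all shape-regular planar triangulations with polynomially bounded grading. In every dimension it covers the meshes whose hyperplanes do not cluster at some polynomially small scale, including uniform and randomly perturbed meshes. In addition, on quasi-uniform meshes the second layer can be reduced to $O(N^{1-1/n})$ neurons in dimension $n$ without changing the order of the first.
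\end{abstract}

\section{Introduction}
Every continuous piecewise linear function on $\R^n$ is a ReLU neural network (NN). The depth needed for this was bounded logarithmically in $n$ in \cite{arora}, and the consequences for linear finite elements were developed in \cite{he}. After the improvement in \cite{bakaev}, the works \cite{brunck,zimmermann} proved that two hidden layers always suffice. What remains to be understood is how wide the two layers have to be.

For a convex polytope mesh with $N$ cells, Jin \cite{jin} introduced a weak representation, which also applies to discontinuous functions. His network has one first-layer neuron per directed hyperplane of the mesh and $N+1$ second-layer neurons. Zanotti \cite{zanotti} represents continuous functions with $N$ pieces in the plane exactly, using two hidden layers and $O(N)$ neurons. With a discontinuous activation in the first layer, Hu, Jin and Xu \cite{hu} obtain exact representations of any degree on simplex meshes; for degree one their second layer has $(n+1)N$ or $2N$ neurons. All these bounds on the second layer are linear in $N$.

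In this work we show that the second layer can be narrower than any power of $N$, with the same architecture and the same notion of representation as in \cite{jin}. One second-layer neuron must then carry independent affine functions on very many cells. The obstacle is that a kink of the first layer extends along a whole hyperplane, so that a kink made for one cell disturbs distant cells. We overcome it with a construction of Nikodym type: each neuron is active only on a finely structured set, and each small part of this set lies in a slab that misses all distant parts. Kakeya and Nikodym sets over local rings were constructed in \cite{dummit,fraser}, and we borrow the branching estimate for random Kakeya sets from \cite{bateman,caruso}. The new steps are a multilevel version of this estimate, its transfer to $\R^n$, and an exact way of reassembling the pieces within two hidden layers.

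Section \ref{sec:net} fixes the notation for networks. Section \ref{sec:main} contains the main theorem, its corollaries and its proof. In Section \ref{sec:small} the same tools are applied to networks with a small first layer, and Section \ref{sec:conclusions} concludes.

\section{ReLU neural networks}\label{sec:net}
Let $n\geq2$ and $\sigma(t):=\max(t,0)$. As in \cite{jin}, $\FNN(h_1,h_2)$ consists of the functions
\begin{equation}
x\mapsto w_3\sigma(W_2\sigma(W_1x+b_1)+b_2),\qquad x\in\R^n,
\end{equation}
with $h_1$ neurons in the first hidden layer and $h_2$ in the second. Non-integer widths are rounded up.

A \emph{dictionary} is a finite set of neurons $\sigma(\ell)$ with $\ell$ affine. It \emph{spans} the linear combinations of its members and the constant $1$. If a dictionary of size $h_1$ spans $g_1,\dots,g_{h_2}$, then $\sum_ic_i\sigma(g_i)\in\FNN(h_1,h_2)$ for all real $c_i$.

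We write $x=(x',x_n)\in\R^{n-1}\times\R$ and $\log=\log_2$. The letter $C$ denotes positive constants that depend only on $n$ and may change from one occurrence to the next.

\section{Constant and linear finite elements}\label{sec:main}
Let $\T$ be a convex polytope mesh of $\Omega\subset[0,1]^n$, that is, a family of $N_\T$ closed convex $n$-polytopes with disjoint interiors and union $\Omega$. The hyperplanes of $\T$ are those containing a facet of a cell. Among them, $H_\T^i$ bound cells on both sides and $H_\T^b$ on one side only, so there are $2H_\T^i+H_\T^b$ directed hyperplanes. The space $\V_\T$ consists of the functions that are affine in the interior of each cell. It includes the constant and the linear finite element functions. Put
\[
\Omega_\T^\epsilon:=\bigcup_{\tau\in\T}\{x\in\tau:d(x,\partial\tau)\geq\epsilon\}.
\]
For an integer $L\geq2$ we use the overlapping cubes
\begin{equation}
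Q_j:=j+[-2,2]^n,\qquad j\in J:=\{-1,0,\dots,L+1\}^n.
\end{equation}
Let $\mu_\T(L)$ be the largest number of hyperplanes of $\T$ that meet one of the cubes $L^{-1}Q_j$.

\subsection{Weak representation with a narrow second layer}
\begin{definition}[\cite{jin}]
A class $\mathcal F$ weakly represents $\V_\T$ if for every $v\in\V_\T$ and $\epsilon>0$ some $f\in\mathcal F$ satisfies
\begin{equation}\label{eq:weak}
f=v\ \text{ on }\Omega_\T^\epsilon,\qquad \norm{f}_{L^\infty(\Omega)}\leq\norm{v}_{L^\infty(\Omega)}.
\end{equation}
\end{definition}
Theorem 1 of \cite{jin} states that $\FNN(2H_\T^i+H_\T^b,N_\T+1)$ has this property. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $r\geq2$ and $L\geq2^{r^2}$ be integers.
\begin{enumerate}
\item[(i)] For every convex polytope mesh $\T$, the space $\V_\T$ is weakly represented by
\[
\FNN\Big(2H_\T^i+H_\T^b+L^{Cr^2},\ 32^{\mu_\T(L)}L^{C/r}(\log L)^{Cr^2}\Big).
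\]
\item[(ii)] Let $n=2$, and let $\T$ consist of triangles with all angles at least $\theta>0$ and all heights at least $\rho\in(0,1]$. If $L\geq C\rho^{-7}$, then $\V_\T$ is weakly represented by
\[
\FNN\Big(L^{Cr^2},\ C_\theta L^{C/r}(\log L)^{Cr^2}\Big),
\]
where $C_\theta$ depends only on $\theta$.
\end{enumerate}
\end{theorem}

Call a family of meshes \emph{admissible} if, for fixed positive $a,\mu,\theta$, each member satisfies one of two conditions:
\begin{itemize}
\item $\mu_\T(L)\leq\mu$ for some $L\leq N_\T^a$;
\item $\T$ is a planar triangulation with angles at least $\theta$ and heights at least $N_\T^{-a}$.
\end{itemize}

\begin{corollary}\label{cor:rates}
In an admissible family, as $N=N_\T\to\infty$, the class $\FNN(h_1,h_2)$ weakly represents $\V_\T$ with
\begin{equation}
h_2=O(N^\eta),\qquad h_1=N^{O(\eta^{-2})},
\end{equation}
for every fixed $\eta\in(0,1)$. It also does so with
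\begin{equation}
h_2=\exp\big(O((\log N)^{2/3}(\log\log N)^{1/3})\big)=N^{o(1)},\qquad h_1=\exp\big(O((\log N)^{5/3})\big).
\end{equation}
In both cases the closure of $\FNN(h_1,h_2)$ in $L^p(\Omega)$, $1\leq p<\infty$, contains $\V_\T$.
\end{corollary}
\begin{proof}
Under the first condition, $\T$ has at most $\mu|J|$ hyperplanes and $2^\mu|J|$ cells, so $L\to\infty$. Under the second, take $L=\lceil CN^{7a}\rceil$. In either case $\log L=O(\log N)$. Apply Theorem \ref{thm:main} with $r$ of order $1/\eta$ and large enough, or with $r=\lceil(\log L/\log\log L)^{1/3}\rceil$. The last claim follows from \eqref{eq:weak} as $\epsilon\to0$.
\end{proof}

For the proof we dilate by $L$ and work on $\B:=[0,L]^n$. We start from a network with one or two second-layer neurons per cell and compress that layer without changing the function on $\B$. Lemmas \ref{lem:periodic} and \ref{lem:refine} cut a neuron into pieces, Lemmas \ref{lem:slab} and \ref{lem:compress} let many pieces share one neuron, and Lemmas \ref{lem:nikodym} and \ref{lem:router} provide an efficient way to cut.

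\begin{definition}
A \emph{splitting} of $U\subset\B$ is a finite family of terms $(c_\nu,z_\nu)$, with $c_\nu=\pm1$ and $z_\nu$ continuous on $\B$ and nonnegative on $U$, such that
\[
\sum_\nu c_\nu\sigma(t-z_\nu(x))=\sigma(t)\qquad\text{for all }x\in U,\ t\leq1.
\]
The \emph{active set} of a term is $U_\nu:=\{x\in U:z_\nu(x)<1\}$.
\end{definition}
By homogeneity, a splitting satisfies
\begin{equation}\label{eq:scaled}
\sum_\nu c_\nu\sigma(t-\Lambda z_\nu(x))=\sigma(t)\qquad\text{for }x\in U,\ \Lambda>0,\ t\leq\Lambda.
\end{equation}
For instance, if at each point of $U$ one $z_\nu$ vanishes and all the others are at least $1$, then the terms $(1,z_\nu)$ split $U$.

\begin{lemma}\label{lem:periodic}
For even $q\geq4$ there are continuous piecewise linear functions $\omega_0^q,\dots,\omega_{q-1}^q\geq0$ on $\R$, with breakpoints in $\Z$, such that
\[
\sum_{s=0}^{q-1}(-1)^s\sigma(t-\omega_s^q(y))=\sigma(t)\qquad(y\in\R,\ t\leq1),
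\]
and $\omega_s^q(y)<1$ implies $d(y,s+q\Z)<2$.
\end{lemma}
\begin{proof}
Let $I_k=[k-1,k+1]$ for even $k$ and $I_k=\{k\}$ for odd $k$. Let $\omega_s^q$ be the distance to $\bigcup_{k\in s+q\Z}I_k$. Choose an even $m$ with $y\in I_m$. Then $d(y,I_k)=d(y,I_{k-1})$ for even $k>m$, and $d(y,I_k)=d(y,I_{k+1})$ for even $k<m$. Hence all terms of $\sum_k(-1)^k\sigma(t-d(y,I_k))$ cancel in pairs, except the term $k=m$, which is $\sigma(t)$. For $t\leq1$ only indices with $|y-k|<2$ contribute, and each class modulo $q$ contains at most one of them.
\end{proof}

\begin{lemma}\label{lem:refine}
Let $(c_\nu,z_\nu)_\nu$ split $\B$, and for each $\nu$ let $(c_{\nu i},\zeta_{\nu i})_i$ split $U_\nu$. For large $\Lambda$ the terms $(c_\nu c_{\nu i},\Lambda z_\nu+\zeta_{\nu i})$ split $\B$, and their active sets are contained in $U_\nu\cap\{\zeta_{\nu i}<1\}$.
\end{lemma}
\begin{proof}
Take $\Lambda\geq1+\max_{\nu,i}\norm{\zeta_{\nu i}}_{L^\infty(\B)}$. Then $\Lambda z_\nu+\zeta_{\nu i}$ is at least $1$ outside $U_\nu$, and at least $\zeta_{\nu i}\geq0$ on $U_\nu$. For $t\leq1$ we have
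\[
\sum_ic_{\nu i}\sigma(t-\Lambda z_\nu-\zeta_{\nu i})=\sigma(t-\Lambda z_\nu).
\]
Indeed, this holds on $U_\nu$ by assumption, and elsewhere both sides vanish. Now use \eqref{eq:scaled}.
\end{proof}
We call this operation \emph{refinement}. Our splittings will be obtained from the single term $(1,0)$ by repeated refinement.

\begin{lemma}\label{lem:slab}
For every affine $\ell$ there is a dictionary of size $4(n+1)$ which spans, for each affine $a$, a function equal to $a$ on $\B\cap\{|\ell|\leq1\}$ and to $0$ on $\B\cap\{|\ell|\geq3\}$.
\end{lemma}
\begin{proof}
Put $\ell_0=\ell$ and $\ell_i=\ell+x_i/(2L)$, so that $|\ell_i-\ell|\leq\frac12$ on $\B$. Take the neurons $\sigma(\ell_i-b)$ with $0\leq i\leq n$ and $b\in\{\pm\frac32,\pm\frac52\}$. They span functions $\varphi(\ell_i)$ where $\varphi$ vanishes outside $(-\frac52,\frac52)$ and is any prescribed affine function on $[-\frac32,\frac32]$. Finally, every affine $a$ is a linear combination of $1,\ell_0,\dots,\ell_n$.
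\end{proof}

\begin{definition}
An \emph{$(A,B)$-router} consists of a splitting of $\B$ with at most $B$ terms, \emph{address maps} $j_\nu:U_\nu\to J$ with $x\in Q_{j_\nu(x)}$, and a dictionary of size at most $A$. The dictionary must span every $z_\nu$. For every $\nu$ and every family $(a_j)_{j\in J}$ of affine functions, it must also span a function equal to $a_{j_\nu(x)}(x)$ on $U_\nu$.
\end{definition}

Consider a mesh $\T$ in $\B$, a finite set $\Pi$, and functions $\psi_\pi=k_\pi\sigma(\ell_\pi)$, $\pi\in\Pi$, with $k_\pi\in\R$ and $\ell_\pi$ affine. Write $\psi_S=\sum_{\pi\in S}\psi_\pi$. Suppose that for each cell we are given an affine $a_\tau$ and a set $S_\tau\subset\Pi$ with
\begin{equation}\label{eq:bump}
g_\tau:=a_\tau+\psi_{S_\tau}\leq0\quad\text{on }\B\setminus\mathring\tau.
\end{equation}
Let $\T_j$ be the set of cells whose interior meets $Q_j$, and let $\Pi_j$ be the set of $\pi$ for which $\ell_\pi$ has a zero in $Q_j$.

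\begin{lemma}\label{lem:compress}
Assume that $|\T_j|\leq\kappa$ for all $j$, and fix an $(A,B)$-router. Suppose that each term has a list of $\chi$ subsets of $\Pi$ with the following property: for every address $j$ of the term and every $\tau\in\T_j$, some $S$ in the list satisfies $S\cap\Pi_j=S_\tau\cap\Pi_j$. Then $\sum_\tau\sigma(g_\tau)$ agrees on $\B$ with a member of $\FNN(|\Pi|+A,\kappa\chi B)$.

If $|\Pi_j|\leq\mu$ for all $j$, then such lists exist with $\chi\leq C4^\mu\log L$.
\end{lemma}
\begin{proof}
Fix a term $\nu$ and repeat its list $\kappa$ times, which gives sets $S_{\nu i}$, $1\leq i\leq\kappa\chi$. For each address $j$ of the term, assign distinct indices $i$ to the cells $\tau\in\T_j$ so that $S_{\nu i}\cap\Pi_j=S_\tau\cap\Pi_j$. For $\pi\notin\Pi_j$ the function $\psi_\pi$ is affine on $Q_j$. Thus $g_\tau=a_{ij}+\psi_{S_{\nu i}}$ on $Q_j$ with $a_{ij}$ affine. For all remaining pairs $(i,j)$ put $a_{ij}=-\max_\B\psi_{S_{\nu i}}$.

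The router provides $u_{\nu i}$ equal to $a_{i,j_\nu(x)}(x)$ on $U_\nu$. Choose $\Lambda>0$ exceeding all $g_\tau$ and all $u_{\nu i}+\psi_{S_{\nu i}}$ on $\B$. We claim that
\begin{equation}\label{eq:share}
\sum_\tau\sigma(g_\tau-\Lambda z_\nu)=\sum_{i=1}^{\kappa\chi}\sigma(u_{\nu i}+\psi_{S_{\nu i}}-\Lambda z_\nu)\quad\text{on }\B.
\end{equation}
Outside $U_\nu$ both sides vanish. At a point of $U_\nu$ with address $j$, the cells outside $\T_j$ and the unassigned indices contribute zero, and the other summands agree in pairs. This proves \eqref{eq:share}. Multiply it by $c_\nu$ and sum over $\nu$. By \eqref{eq:scaled} the left side becomes $\sum_\tau\sigma(g_\tau)$, and the right side is the required network.

The last statement is the standard random construction of independent families \cite{kleitman}. Take $\chi$ independent uniformly random subsets of $\Pi$. The probability that some subset of some $\Pi_j$ is the trace of none of them is at most $|J|2^\mu(1-2^{-\mu})^\chi$. This is less than $1$ once $\chi>2^\mu\ln(2^\mu|J|)$.
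\end{proof}

To construct a router with few terms, we first solve a finite version of the problem over $\Z_M=\Z/M\Z$.

\begin{lemma}\label{lem:nikodym}
Let $D\geq1$ and $r\geq2$ be integers, $P=2^D$ and $M=2^{Dr}$. Then $\Z_M^{n-1}\times\Z_M$ has a partition into $m\leq CDr\,2^{CD/r}$ sets $G$ with the following properties.
\begin{enumerate}
\item[(a)] There is a set $\mathcal H_G$ of pairs $(\alpha,\beta)\in\Z_M^{n-1}\times\Z_M$, with labels $e_G(\alpha,\beta)\in\{0,\dots,P-1\}^{n-1}$, such that each $(X,Y)\in G$ satisfies $Y-\alpha\cdot X=\beta$ for exactly one pair in $\mathcal H_G$, and this pair has label $X\bmod P$.
\item[(b)] Some real function of the form $\sum_{\alpha\in\Z_M^{n-1}}\phi_\alpha(Y-\alpha\cdot X)$ vanishes on $G$ and is at least $1$ elsewhere.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0\leq k<Dr$ put $d_k=\lfloor k/r\rfloor\leq k$. For every binary word $w_0\cdots w_k$ and every $\bar e\in\{0,\dots,2^{d_k+1}-1\}^{n-1}$, choose $\xi(\bar e,w_0\cdots w_k)\in\{0,1\}^{n-1}$ independently and uniformly at random. For $e\in\{0,\dots,P-1\}^{n-1}$ write $e^{(d)}=e\bmod2^{d+1}$. For each word $w$ of length $Dr$ define an affine function with integer coefficients by
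\begin{equation}\label{eq:digits}
p_{e,w}(X):=\sum_{k=0}^{Dr-1}\Big(2^kw_k+2^{k-d_k}\,\xi(e^{(d_k)},w_0\cdots w_k)\cdot(X-e^{(d_k)})\Big).
\end{equation}
Fix an integer point $(X,Y)$. We say that $(e,w)$ \emph{hits} it if $p_{e,w}(X)\equiv Y\pmod M$.

Suppose first that $e\equiv X\pmod P$. The $k$th summand depends only on $w_0\cdots w_k$ and is congruent to $2^kw_k$ modulo $2^{k+1}$. Solving digit by digit, we find exactly one $w$ for which $(e,w)$ hits. Call $(X,Y)$ \emph{good} if no other pair hits it.

Suppose next that $e\not\equiv X\pmod P$. Let $d<D$ be maximal with $e\equiv X\pmod{2^d}$, and put $\bar e=e^{(d)}$. Then $X-\bar e=2^dV$, where the integer vector $V$ has an odd coordinate. The summands of \eqref{eq:digits} are of three kinds.
\begin{itemize}
\item For $d_k<d$ they coincide with those of the first case.
\item For $d_k=d$ they equal $2^k(w_k+\xi(\bar e,w_0\cdots w_k)\cdot V)$.
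\item For $d_k>d$ they are divisible by $2^{(d+1)r-1}$, since $k-d_k+d\geq d_k(r-1)+d\geq(d+1)r-1$.
\end{itemize}
Call a word of length $k$, where $dr\leq k\leq(d+1)r-1$, \emph{alive} if its $k$ summands add up to $Y$ modulo $2^k$. This notion depends on $e$ only through $(d,\bar e)$. If $(e,w)$ hits, then all prefixes of $w$ of these lengths are alive.

Exactly one word of length $dr$ is alive. Given the earlier choices, each of the two one-letter extensions of an alive word is alive with probability $\frac12$, independently, because $\xi\cdot V\bmod 2$ is a new fair bit. The probability $s_i$ that this branching process survives for $i$ generations therefore satisfies, as in \cite{caruso},
\[
s_0=1,\qquad s_{i+1}=1-(1-s_i/2)^2=s_i-s_i^2/4.
\]
Hence $1/s_{i+1}\geq1/s_i+1/4$ and $s_{r-1}\leq4/(r+3)$.

There are fewer than $2^{n-1}D$ pairs $(d,\bar e)$. Condition on the vectors $\xi$ that occur in the first case. The processes belonging to different pairs then use disjoint sets of random vectors, so they are independent. Consequently $(X,Y)$ is good with probability at least
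\[
\delta:=\Big(1-\frac4{r+3}\Big)^{2^{n-1}D}\geq2^{-CD/r}.
\]
Fix a choice for which the good points have density at least $\delta$ in $\Z_M^n$. They form a set with property (a): take the coefficients modulo $M$ of those $p_{e,w}$ that hit a good point, with label $e$.

Property (a) passes to subsets, and also to translates after shifting $\beta$ and the labels. Taking $\lfloor\delta^{-1}\ln M^n\rfloor+1$ random translates of the good set leaves fewer than one point uncovered on average, so some choice covers $\Z_M^n$. Make these sets disjoint, and divide each according to whether $0\leq Y<M/2$ or $M/2\leq Y<M$. This gives a partition of the stated size satisfying (a).

Each part $G$ is disjoint from $G^*=G+(0,M/2)$. The function $1_{G^*}-1_G$ changes sign under translation by $(0,M/2)$. Its Fourier expansion thus contains only characters $\exp(2\pi\mathrm i(bY+u\cdot X)/M)$ with $b$ odd. Such a character is a function of $Y-\alpha\cdot X$ with $\alpha=-b^{-1}u$. Taking real parts, we see that $1+1_{G^*}-1_G$ satisfies (b).
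\end{proof}

The transfer to $\R^n$ requires $x$ to lie close to a shifted lattice, which costs about $M^n$ terms. The point of the next proof is that this cost is paid once, while Lemma \ref{lem:nikodym} is used many times, each time on $D$ further binary digits of the address.

\begin{lemma}\label{lem:router}
For integers $r\geq2$ and $L\geq2^{r^2}$ there is an $(A,B)$-router with $A\leq L^{Cr^2}$ and $B\leq L^{C/r}(\log L)^{Cr^2}$.
\end{lemma}
\begin{proof}
Put
\[
D=\lceil r^{-2}\log(L+3)\rceil,\quad P=2^D,\quad M=2^{Dr},\quad W=16nM,\quad E=4nML.
\]
Then $Dr^2\leq3\log L$, $M\leq L^{3/r}$ and $P^{r^2}\geq L+3$.

Refine successively by the splittings $((-1)^s,\omega_s^W(Wx_i))_s$ for $i=1,\dots,n$. This gives $W^n$ terms and uses $CWL$ neurons. Each term has an offset $o\in[0,1)^n$ such that every active point $x$ satisfies
\begin{equation}\label{eq:address}
\norm{x-o-j(x)}_\infty<2/W
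\end{equation}
for a unique $j(x)\in\Z^n$. It follows that $j(x)\in J$ and $x\in Q_{j(x)}$. All later terms inherit the offset and the address map.

We now perform $r^2$ rounds of refinement and maintain the following invariant after $d$ rounds.
\begin{quote}
Each term has a finite family $\mathcal L$ of affine functions with labels in $\{0,\dots,P^d-1\}^{n-1}\times\Z$. For every active point $x$, one member $\ell$, the \emph{owner} of $x$, satisfies $|\ell(x)|\leq1$ and has label $(j'(x)\bmod P^d,\ j_n(x))$. All other members satisfy $|\ell(x)|\geq3$.
\end{quote}
For $d=0$ take the functions $4(x_n-o_n-k)$ with labels $(0,k)$, $-1\leq k\leq L+1$. Now fix a term satisfying the invariant after $d$ rounds. The next round consists of two refinements.

\emph{First refinement.} For $0\leq s<16$ let $\varphi_s$ be the continuous function that equals $\omega_s^{16}(16Ey)$ for $|y|\leq1$, vanishes for $|y|\geq3$, and is affine on the two remaining intervals. The functions $\zeta_s=\sum_{\ell\in\mathcal L}\varphi_s(\ell)$ are spanned by $CE|\mathcal L|$ neurons. At an active point with owner $\ell$ we have $\zeta_s=\omega_s^{16}(16E\ell)$. Hence the terms $((-1)^s,\zeta_s)$ split the active set, and we refine by them.

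Consider the new term with index $s$. For $\ell\in\mathcal L$ with label $(e,k)$ define
\[
X_\ell(x)=\frac{x'-o'-e}{P^d},\qquad Y_\ell(x)=E\ell(x)-\frac s{16}.
\]
Let $x$ be active for this term and owned by $\ell$. By \eqref{eq:address} and Lemma \ref{lem:periodic}, there is an integer point $(X,Y)$ with
\begin{equation}\label{eq:near}
j'(x)=e+P^dX,\qquad\norm{X_\ell(x)-X}_\infty<2/W,\qquad|Y_\ell(x)-Y|<1/8.
\end{equation}
For all $\ell\in\mathcal L$, $\alpha\in\{0,\dots,M-1\}^{n-1}$ and integers $|b|\leq2E$, put
\[
\ell_{\alpha b}:=4(Y_\ell-\alpha\cdot X_\ell-b).
\]
On $\B$ we have $\norm{X_\ell}_\infty\leq L$, and therefore $|Y_\ell-\alpha\cdot X_\ell-E\ell|\leq nML=E/4$. If $\ell$ does not own the active point $x$, this gives $|\ell_{\alpha b}(x)|\geq4(3E-E/4-2E)\geq3$. If $\ell$ owns $x$, then by \eqref{eq:near} the number $Y_\ell(x)-\alpha\cdot X_\ell(x)$ is within $1/8+2nM/W=1/4$ of the integer $Y-\alpha\cdot X$. In particular $|Y-\alpha\cdot X|\leq2E$. Altogether, on the active set,
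\begin{equation}\label{eq:children}
\begin{cases}
|\ell_{\alpha b}(x)|\leq1&\text{if $\ell$ owns $x$ and }b=Y-\alpha\cdot X,\\
|\ell_{\alpha b}(x)|\geq3&\text{otherwise.}
\end{cases}
\end{equation}

\emph{Second refinement.} Add the neurons of Lemma \ref{lem:slab} for every $\ell_{\alpha b}$ to the dictionary. Let $G$ be a part in Lemma \ref{lem:nikodym}, with functions $\phi_\alpha$ as in (b). Place the constant $\phi_\alpha(b\bmod M)$ on the slab $\{|\ell_{\alpha b}|\leq1\}$, and sum over $\ell,\alpha,b$. By \eqref{eq:children}, the resulting function $\zeta_G$ equals $\sum_\alpha\phi_\alpha(Y-\alpha\cdot X)$ at active points. It is therefore $0$ if $(X,Y)\bmod M$ lies in $G$, and at least $1$ otherwise. So the terms $(1,\zeta_G)$ split the active set, and we refine by them.

To the new term with index $G$ we give the family of all $\ell_{\alpha b}$ with $(\alpha,b\bmod M)\in\mathcal H_G$. If $\ell$ has label $(e,k)$, then $\ell_{\alpha b}$ receives the label
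\[
\big(e+P^d\,e_G(\alpha,b\bmod M),\ k\big).
\]
By \eqref{eq:children} and property (a), each active point has exactly one owner in this family, and all other members have modulus at least $3$ there. By \eqref{eq:near}, the first entry of the owner's label is $e+P^d(X\bmod P)=j'(x)\bmod P^{d+1}$. The invariant is preserved.

After $r^2$ rounds the label of the owner determines $j(x)\in J$, since $P^{r^2}\geq L+3$. Given affine functions $(a_j)$, use Lemma \ref{lem:slab} to place $a_j$ on each slab whose label corresponds to $j$, and sum over $\mathcal L$. The sum equals $a_{j(x)}(x)$ on the active set. Thus we have a router.

Each round multiplies the number of terms by $16m$, so
\[
B\leq W^n(16m)^{r^2}\leq CL^{3n/r}(C\log L)^{r^2}2^{CDr}\leq L^{C/r}(\log L)^{Cr^2}.
\]
Each round multiplies $|\mathcal L|$ by at most $5EM^{n-1}\leq L^C$ and adds at most $L^C|\mathcal L|$ neurons per term. Hence $A\leq L^{Cr^2}$.
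\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
Fix $v\in\V_\T$ and $\epsilon>0$. Put $R=\norm{v}_{L^\infty(\Omega)}$, and let $v_\tau$ be the affine function that agrees with $v$ on $\mathring\tau$.

(i) Dilate the mesh by $L$. We begin with a variant of the network of \cite{jin}. Let $\Pi$ be the set of directed hyperplanes and $h_\pi$ the corresponding signed distances. Let $S_\tau$ correspond to the facets of $\tau$, so that $\tau=\{x:h_\pi(x)\geq0\text{ for }\pi\in S_\tau\}$. Define
\begin{equation}\label{eq:reference}
g_\tau=v_\tau+R-K\sum_{\pi\in S_\tau}\sigma(\epsilon-h_\pi),\qquad f=-R+\sum_\tau\sigma(g_\tau).
\end{equation}
Outside $\mathring\tau$ the sum over $S_\tau$ is at least $\epsilon$, so \eqref{eq:bump} holds for large $K$. On $\tau$ we have $g_\tau\leq v_\tau+R\leq2R$. Moreover $g_\tau=v+R\geq0$ at the points of $\tau$ with distance at least $\epsilon$ from $\partial\tau$. Thus $f$ satisfies \eqref{eq:weak}.

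It suffices to treat small $\epsilon$. We may therefore assume that $\{h_\pi=\epsilon\}$ misses $Q_j$ whenever $\{h_\pi=0\}$ does. With $\mu$ denoting the number $\mu_\T(L)$ of the original mesh, this gives $|\Pi_j|\leq2\mu$. The hyperplanes of the mesh cut $Q_j$ into at most $2^\mu$ regions, and each cell of $\T_j$ contains one of them, so $|\T_j|\leq2^\mu$. By Lemmas \ref{lem:compress} and \ref{lem:router}, $f$ agrees on $\B$ with a network of widths $|\Pi|+A$ and $C32^\mu B\log L+1$. The last neuron supplies the constant $-R$. This proves (i).

(ii) Here many lines of the mesh may pass through one point, so we describe each triangle by other lines, which can be moved. We use the undilated coordinates. Let $\lambda_1,\lambda_2,\lambda_3$ be the barycentric coordinates of $\tau$. Choose weights $w_i\in[1,2]$, put $t_i=w_i\lambda_i$ and $s=t_1+t_2+t_3$, and define
\begin{equation}
\gamma_\tau:=s-\sum_{i<k}|t_i-t_k|+\sum_i\sigma(2t_i-s).
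\end{equation}
This is an affine function plus a combination of six neurons. At a given point, order the indices so that $t_1\geq t_2\geq t_3$. Then $t_1>0$, hence $2t_3-s<0$, and
\[
\gamma_\tau=2t_3+\sigma(s-2t_1)+\sigma(2t_2-s)=2t_3+\sigma\big(|t_3|-(t_1-t_2)\big).
\]
So $\gamma_\tau>0$ on $\mathring\tau$, and $\gamma_\tau\leq t_3\leq\min_i\lambda_i\leq0$ elsewhere. The vertex values of $v_\tau+R$ lie in $[0,2R]$, so $v_\tau+R\geq6R\min_i\lambda_i$ outside $\mathring\tau$. For $K\geq6R$, both $K\gamma_\tau$ and $K\gamma_\tau-v_\tau-R$ are therefore nonpositive outside $\mathring\tau$. The function
\begin{equation}\label{eq:planar}
f=-R+\sum_\tau\sigma(K\gamma_\tau)-\sum_\tau\sigma(K\gamma_\tau-v_\tau-R)
\end{equation}
equals $-R+\min(K\gamma_\tau,v+R)$ on $\mathring\tau$. It satisfies \eqref{eq:weak} for large $K$.

Now choose the weights of all triangles independently and uniformly in $[1,2]$. Fix $j\in J$ and put $q=j/L$. Call a triangle \emph{near} if it meets the disc of radius $\rho$ about $q$, which contains $L^{-1}Q_j$, and \emph{far} otherwise. A near triangle contains a similar triangle of diameter $\rho$ inside the concentric disc of radius $2\rho$. Comparing areas, there are at most $\kappa_\theta$ near triangles, with $\kappa_\theta$ depending only on $\theta$.

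For a far triangle with vertices $p_1,p_2,p_3$ and $\{i,k,l\}=\{1,2,3\}$, we have
\[
q-p_l=\lambda_i(q)(p_i-p_l)+\lambda_k(q)(p_k-p_l).
\]
Hence $\max(|\lambda_i(q)|,|\lambda_k(q)|)\geq\rho/3$. Each of the six lines of the triangle has the form $\sum_{i\in I}\pm w_i\lambda_i=0$ with $|I|\geq2$. Since $|\nabla\lambda_i|\leq1/\rho$, it meets $L^{-1}Q_j$ only if $|\sum_{i\in I}\pm w_i\lambda_i(q)|\leq C/(\rho L)$. Conditioning on all weights except one whose coefficient has modulus at least $\rho/3$, we see that this has probability at most $C/(\rho^2L)$.

There are at most $2\rho^{-2}$ triangles. So the probability that some square $L^{-1}Q_j$ meets lines of five far triangles is at most
\[
(L+3)^2\big(C\rho^{-4}L^{-1}\big)^5,
\]
which is less than $1$ for $L\geq C\rho^{-7}$. Fix weights for which this does not happen. After dilation, $|\T_j|\leq\kappa_\theta$ and $|\Pi_j|\leq6(\kappa_\theta+4)$, where $\Pi$ indexes the $6N_\T\leq12\rho^{-2}$ neurons. Apply Lemmas \ref{lem:compress} and \ref{lem:router} to each of the two sums in \eqref{eq:planar}.
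\hfill$\square$

\begin{remark}\label{rem:lower}
If $\FNN(h_1,h_2)$ weakly represents $\V_\T$, then $h_1h_2\geq N_\T/2$. Indeed, evaluate the network at $n+1$ affinely independent interior points of each cell. This gives a locally Lipschitz map from the parameter space onto $\R^{(n+1)N_\T}$. Such a map cannot raise Hausdorff dimension, so $(n+1)N_\T\leq(n+1)h_1+h_1h_2+2h_2\leq(n+4)h_1h_2$.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} replaces the linear second-layer bound of \cite{jin} by a subpolynomial one, at the price of a wider first layer. By Remark \ref{rem:lower}, some widening is unavoidable on meshes with few hyperplanes. We do not claim that the exponents in Corollary \ref{cor:rates} are optimal, and we do not bound the weights. As in \cite{jin}, neither width depends on $v$ or $\epsilon$.
\end{remark}

In every dimension, the first admissibility condition holds with high probability after a polynomially small perturbation of the vertices. No shape regularity is needed.

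\begin{corollary}
Fix $a,\Delta>0$. Let $\T$ be a random simplex mesh with $N$ cells and a fixed combinatorial structure, in which each vertex belongs to at most $\Delta$ cells. Suppose that the vertices are independent and uniformly distributed in cubes of side $\rho\geq N^{-a}$ contained in $[0,1]^n$. Then the bounds of Corollary \ref{cor:rates} hold with probability at least $1-C/N$.
\end{corollary}
\begin{proof}
Let $L=\lceil(N/\rho)^{2n}\rceil$. If the hyperplane of a facet with vertices $p_1,\dots,p_n$ meets the cube $L^{-1}Q_j$ with centre $q$, then $|\det(p_1-q,\dots,p_n-q)|\leq C/L$. The left side is the product of the distances from each $p_i-q$ to the span of the preceding vectors. One of these distances is then at most $CL^{-1/n}$, which has probability at most $CL^{-1/n}/\rho$.

These events are independent for facets without common vertices. Thus the probability that some cube meets the hyperplanes of $4n^2$ pairwise vertex-disjoint facets is at most
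\[
(L+3)^n\big(CNL^{-1/n}/\rho\big)^{4n^2}\leq CL^{-n}\leq C/N.
\]
A facet shares a vertex with at most $n^2\Delta$ facets, itself included. Outside the above event, a greedy selection therefore gives $\mu_\T(L)\leq4n^4\Delta$.
\end{proof}

\subsection{Example}
Consider the Freudenthal triangulation of $[0,1]^n$ with mesh size $1/L$. It has $N=n!L^n$ cells, and its hyperplanes have the forms $x_i=k/L$ and $x_i-x_l=k/L$. Hence $\mu_\T(L)\leq5n+9\binom n2$. The second layer in \cite{jin} has $n!L^n+1$ neurons, while Corollary \ref{cor:rates} gives $L^{o(1)}$.

As a second example, take shape-regular triangulations of an L-shaped domain, graded towards the re-entrant corner so that the smallest height is a fixed negative power of $N$. These meshes are admissible whatever the position of their lines, and $N^{o(1)}$ second-layer neurons again suffice.

\section{Networks with a small first layer}\label{sec:small}
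Lemma \ref{lem:compress} accepts any router. Two simpler routers compress the second layer less, but they also reduce the total number of neurons.

\subsection{Weak representation with fewer neurons}
\begin{theorem}\label{thm:small}
Let $\T$ be a convex polytope mesh and $L\geq2$ an integer.
\begin{enumerate}
\item[(i)] Suppose that each cube $L^{-1}Q_j$ meets at most $\kappa$ cells and that each cell has at most $\kappa$ facets. Then $\FNN(2H_\T^i+H_\T^b+CL,\ C\kappa^4L^{n-1})$ weakly represents $\V_\T$.
\item[(ii)] Suppose that the hyperplanes of $\T$ can be coloured with $\mu$ colours so that no cube $L^{-1}Q_j$ meets two of the same colour. Then for every integer $1\leq P\leq\sqrt L$, the class
\[
\FNN\big(2H_\T^i+H_\T^b+CLP^{n-1},\ C8^\mu(L/P)^{n-1}\big)
\]
weakly represents $\V_\T$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases we dilate by $L$ and compress \eqref{eq:reference}, with $\epsilon$ small as before.

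(i) For distinct $j,l\in J$, draw an arc from $j$ to $l$ if $j_n=l_n$, or if a facet hyperplane of a cell in $\T_j$ meets $Q_l$. A hyperplane meets at most $CL^{n-1}$ cubes, so all out-degrees are at most $C\kappa^2L^{n-1}$. Every subgraph then has a vertex of total degree at most twice this bound. Hence $J$ has a proper colouring with $C\kappa^2L^{n-1}$ colour classes $\Gamma$.

Refine by $((-1)^s,\omega_s^{16}(x_i))_s$ for $i=1,\dots,n$, and fix one of the $16^n$ terms. Each active point lies in a unique $Q_{j(x)}$ with $j(x)\in J_o:=J\cap(o+16\Z^n)$, where $o$ depends on the term. By Lemma \ref{lem:slab} for the functions $(x_n-k)/2$, $-1\leq k\leq L+1$, we can prescribe one affine function for each value of $j_n(x)$.

Let $p(x)=\sum_i\sum_b|x_i-b|$, where $b$ runs over the integers in $[-1,L+1]$ congruent to $o_i+8$ modulo $16$. For $j\in J_o$ it agrees on $Q_j$ with an affine function $p_j$, and $p-p_j\geq1$ on every other cube indexed by $J_o$. Given $\Gamma$, we can thus construct $\zeta_\Gamma$ with the following values at active points: it equals $p-p_j$ if some $j\in\Gamma\cap J_o$ has $j_n=j_n(x)$, and $p+1$ otherwise. There is at most one such $j$. Then $\zeta_\Gamma(x)=0$ if $j(x)\in\Gamma$, and $\zeta_\Gamma(x)\geq1$ if not.

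Refine by the terms $(1,\zeta_\Gamma)$. On each new active set $j_n(x)$ determines $j(x)$, so we have a $(CL,C\kappa^2L^{n-1})$-router. Number the cells of each $\T_j$. For a term with colour class $\Gamma$ and $1\leq i\leq\kappa$, let $S_i$ be the union over $j\in\Gamma$ of the sets $S_\tau$, where $\tau$ is the $i$th cell of $\T_j$ if it exists. Since $\Gamma$ contains no arc, $S_i\cap\Pi_j=S_\tau\cap\Pi_j$. Lemma \ref{lem:compress} applies with $\chi=\kappa$.

(ii) Put $q=32n\lceil L/P\rceil\geq32nP$. Refine by the splittings $\omega_s^q(x_i)$ for $i<n$ and $\omega_s^{32}(x_n)$. This gives $32q^{n-1}$ terms. Since $qP\geq L+3$, the addresses of a term have the form
\[
j=o+(qu,32k),\qquad u\in I:=\{0,\dots,P-1\}^{n-1},\quad k\in\Z.
\]
For $\alpha\in I$ let $y_\alpha(x)=\alpha\cdot x'/q+x_n/32$, and let $b_\alpha$ be a point of $\frac14\Z$ nearest to $y_\alpha(o)$. On $Q_j$, the function $y_\alpha-b_\alpha$ is within $\frac14$ of the integer $\alpha\cdot u+k$. Apply Lemma \ref{lem:slab} to all $4y_\alpha-b$ with $b\in\Z$, $|b|\leq CL$. We obtain one dictionary of size $CLP^{n-1}$ which spans, on each active set, all products $a(x)1_{\{\alpha\cdot u+k=l\}}$ with $a$ affine and $l\in\Z$.

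These indicators span all functions on any finite subset of $I\times\Z$. This is a uniqueness statement of discrete tomography, related to Katz's criterion \cite{katz}. To prove it, let $c(u,k)$ be finitely supported and orthogonal to all the indicators. Then for every $t>1$,
\[
\sum_{u\in I}t^{\alpha\cdot u}\sum_kc(u,k)t^k=0\qquad(\alpha\in I).
\]
The matrix $(t^{\alpha\cdot u})$ is a tensor power of an invertible Vandermonde matrix. So the inner sums vanish for all $t>1$, and $c=0$.

We therefore have a $(CLP^{n-1},C(L/P)^{n-1})$-router. The directed hyperplanes can be coloured with $2\mu$ colours so that no $\Pi_j$ contains two of the same colour. The unions of colour classes form a list for Lemma \ref{lem:compress} with $\chi\leq4^\mu$, and $\kappa\leq2^\mu$ as before.
\end{proof}

\subsection{Example}
For quasi-uniform simplex meshes of a fixed domain, Theorem \ref{thm:small}(i) applies with $L$ of order $N^{1/n}$ and bounded $\kappa$. It gives
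\[
\FNN\big(2H_\T^i+H_\T^b+O(N^{1/n}),\ O(N^{1-1/n})\big).
\]
Since $H$ hyperplanes form at most $H^n$ bounded regions, we have $N^{1/n}\leq H_\T^i+H_\T^b$. The first layer thus has the same order as in \cite{jin}.

On the Freudenthal triangulation, colour each hyperplane by its direction and by $k\bmod9$. Theorem \ref{thm:small}(ii) then gives $h_1h_2=O(N)$ for all $1\leq P\leq\sqrt L$, which is optimal by Remark \ref{rem:lower}. For $P=\lfloor L^{(n-2)/(2n-2)}\rfloor$ both widths are $O(\sqrt N)$. In the plane, $P=\lfloor\sqrt L\rfloor$ gives the widths $O(N^{3/4})$ and $O(N^{1/4})$.

\section{Conclusions}\label{sec:conclusions}
Weak representation of finite element functions does not require one second-layer neuron per cell. For admissible meshes, $O(N^\eta)$ such neurons suffice with a polynomial first layer, and $N^{o(1)}$ suffice with a quasi-polynomial one. For quasi-uniform meshes, a power of $N$ is saved even when the order of the first layer is kept. We leave open whether a second layer of bounded width is possible, and whether the condition on the hyperplanes can be removed for shape-regular meshes in dimension $n\geq3$.

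\end{document}
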